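# On the Homotopy Type of Efficient Sets of Tame Semi-Infinite Set-Optimization Problems under Perturbation

Claude

*Autonomous unpublished manuscript*

We study feasible semi-infinite set optimization problems on a compact subset of $\mathbb R^n$ with data definable in an o-minimal structure, a continuous compact-valued objective, and cone lower semicontinuous constraints. We first prove that the almost feasible points passing $n+1$ approximate efficiency tests, with sufficiently separated tolerances, form a compact set homotopy equivalent to the efficient set. In general $n$ tests do not suffice. We then show that a suitable neighborhood of the approximate solution set keeps this homotopy type under all sufficiently small uniform perturbations of the objective and the constraints. For polynomially bounded structures, and so for semialgebraic data, the tolerances are explicit functions of $n$ and the error level. If the constraints are also continuous, sufficiently fine and accurate finite samples yield a simplicial complex with the homotopy type of the efficient set. No convexity, Slater, converse or domination condition is assumed.

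*Keywords:* Semi-infinite set optimization problem, stability, efficient solution, homotopy type, o-minimal structure.

*2020 Mathematics Subject Classification:* 90C31, 90C34, 49J53, 14P10, 55P10.

## 1. Introduction

In set optimization two decisions are compared through an order relation between their sets of outcomes. The problem is called semi-infinite when its feasible set is cut out by an infinite family of constraints. The data are seldom known exactly, so one wants to know which features of the solution set can be inferred from approximate data.

Gutiérrez et al. [9] studied this question in the image space and asked what happens in the decision space. Karuna and Lalitha [14] obtained convergence of efficient solutions under strict quasiconvexity, which makes them coincide with the weakly efficient ones. Anh, Duy and Hien [2] replaced that hypothesis by a converse property. Our starting point is the paper of Anh, Day and Duy [1], where both the objective and the semi-infinite constraints are perturbed. For generalized quasiconvex constraints with a Slater point, they derive upper convergence from a converse property, and lower convergence up to equivalence from a domination property. For vector problems, regularization and approximation of Pareto sets go back to Molodtsov [17] and Nefedov [18]. Recent Hölder-type estimates for semialgebraic data are given in [13].

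These are results on limits and distances, and they do not determine the shape of the efficient set. That shape is a classical subject in its own right. It decides, for instance, whether one can move between two efficient decisions without losing efficiency. The usual connectedness and contractibility theorems need generalized convexity and exact data [11, 15]. Hamada and Goto [10] examined the topology of Pareto sets through the persistent homology of computed solutions. General reconstruction theorems such as [3] require a compact target, however, and an efficient set need not be closed. In Example 4.7 its closure, the weakly efficient set and a convergent family of perturbed efficient sets all equal a cube, while the efficient set itself can have any finite number of components.

We show that for tame problems (Definition 2.1) sufficiently accurate data determine the entire homotopy type of the efficient set. Say that $x$ passes the test $(\eta,\varepsilon)$ if no competitor gains more than $\eta$ over $x$ at a cost below $\varepsilon$, where the cost includes constraint violation. For data with error at most $\delta$, put

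$$\kappa_j=\exp\big(-|\log\delta|^{\,j/(2n+5)}\big),\qquad j=1,\dots,2n+4. \tag{1}$$

Keep the points that pass the tests $(\kappa_1,\kappa_2),\dots,(\kappa_{2n+1},\kappa_{2n+2})$ and violate the constraints by at most $\kappa_{2n+3}$. Take the union of the open balls of radius $\kappa_{2n+4}$ around them. *If the true problem is tame in a polynomially bounded structure, then for all small $\delta$ this union is homotopy equivalent to the true efficient set* (Corollary 4.5). The errors may be discontinuous and need not be definable. The threshold for $\delta$ depends on the problem, as it must.

The idea of using several pairs of separated tolerances is due to Gabrielov and Vorobjov [7], who approximate a definable set by a union of compact sets. They obtain a homotopy equivalence for sets given by quantifier-free formulas. For general definable families they obtain epimorphisms of homotopy and homology groups, and conjecture an equivalence [7, Theorem 1.10 and Remark 1.11]. Efficiency is defined by a universal quantifier, and inexact data do not provide a quantifier-free description of it. Our main step is an equivalence theorem for *intersections* of general definable families. It neither uses nor asserts their conjecture.

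Section 2 fixes the problem and collects the tools. Section 3 proves the equivalence theorem. Section 4 applies it to exact, perturbed and sampled data, and gives examples showing its limits.

## 2. Preliminaries

Let $Y$ and $Z$ be finite-dimensional coordinate spaces with the maximum norm, and let $C\subset Y$ and $K\subset Z$ be closed convex cones. Let $A\subset\mathbb R^n$ and $T$ be nonempty compact subsets of Euclidean spaces. We write $B(U,r)=\{x\mid d(x,U)<r\}$ for the open neighborhood of $U$ in the ambient Euclidean space. The Hausdorff distance is denoted by $H$, with $H(\emptyset,\emptyset)=0$ and $H(\emptyset,U)=\infty$ for $U\ne\emptyset$.

For nonempty $U,V\subset Y$, let

$$U\preceq^l_C V\iff V\subset U+C,\qquad U\preceq^u_C V\iff U\subset V-C .$$

Fix $\alpha\in\{l,u\}$. Let $\mathbb P$ consist of all pairs $p=(h,F)$, where $h:A\times T\to Z$ and $F:A\rightrightarrows Y$ has nonempty values. As in [1], we consider

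$$(\mathrm{SIP})^\alpha_p:\qquad \operatorname{Min}_{\preceq^\alpha_C}F(x)\quad\text{subject to}\quad x\in M(h):=\{x\in A\mid h(x,t)\in-K\ \ \forall t\in T\}.$$

The efficient set $\operatorname{Eff}(p)$ consists of those $x\in M(h)$ for which $y\in M(h)$ and $F(y)\preceq^\alpha_C F(x)$ imply $F(x)\preceq^\alpha_C F(y)$. We write $x\sim_F y$ when both relations hold. Perturbations are measured by

$$d(p,p')=\sup_{A\times T}\|h-h'\|+\sup_{x\in A}H(F(x),F'(x)).$$

We fix an o-minimal structure on the real field [4, 5], and *definable* means definable in it with real parameters. The structure is *polynomially bounded* if every positive definable function on $(0,1)$ is at least $u^q$ near $u=0$, for some $q$. The semialgebraic sets and the globally subanalytic sets are examples.

**Definition 2.1.** The problem $p=(h,F)$ is *tame* if

(i) $A,T,C,K,h$ and the graph of $F$ are definable;

(ii) $F$ is continuous and compact-valued;

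(iii) each $h(\cdot,t)$ is $K$-lower semicontinuous: for every $x_0\in A$ and every neighborhood $V$ of $h(x_0,t)$, one has $h(x,t)\in V+K$ for $x$ near $x_0$;

(iv) $M(h)\neq\emptyset$.

For any $p\in\mathbb P$, put

$$\gamma_p(y,x)=\begin{cases}\sup_{b\in F(x)}d(b,F(y)+C),&\alpha=l,\\ \sup_{b\in F(y)}d(b,F(x)-C),&\alpha=u,\end{cases}$$

$$v_p(x)=\min\Big\{1,\ \sup_{t\in T}d(h(x,t),-K)\Big\},\qquad \ell_p(y,x)=v_p(y)+\gamma_p(y,x).$$

Thus $\ell_p(y,x)$ is the cost of replacing $x$ by $y$, and $\gamma_p(x,y)$ is the gain.

**Definition 2.2.** For $\eta,\varepsilon\in(0,1)$, let

$$E_p(\eta,\varepsilon)=\{x\in A\mid \forall y\in A:\ \ell_p(y,x)<\varepsilon\Rightarrow\gamma_p(x,y)\le\eta\}.$$

For $\lambda=(\eta_1,\varepsilon_1,\dots,\eta_k,\varepsilon_k)$, let $E_p^k(\lambda)=\bigcap_{i=1}^kE_p(\eta_i,\varepsilon_i)$, with $E_p^0=A$. The *approximate solution set* with tolerances $s=(\lambda,\tau)\in(0,1)^{2k+1}$ is

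$$R_p(s)=\{x\in E_p^k(\lambda)\mid v_p(x)\le\tau\}.$$

The next notion is a variant of [7, Definition 1.7].

**Definition 2.3.** A *gauge* is a definable, continuous, strictly increasing function $\varphi:[0,1]\to[0,1]$ with $\varphi(u)\le u/2$. A tuple $(s_1,\dots,s_m)$ is *$\varphi$-separated* if

$$0<s_1\le\varphi(1),\qquad 0<s_{j+1}\le\varphi(s_j)\quad(j<m).$$

A condition holds *for separated $s$* if, for some gauge $\varphi$, it holds for all $\varphi$-separated $s$.

Minima and compositions of gauges are gauges. A subsequence of a $\varphi$-separated tuple is $\varphi$-separated. If two $\varphi$-separated tuples differ in only one coordinate, then the segment between them consists of $\varphi$-separated tuples.

We call an inclusion an *equivalence* if it is a homotopy equivalence. We use definable choice, the piecewise differentiability of definable functions of one variable, and the following standard facts.

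**Lemma 2.4.** [4, Chapters 3, 4, 8 and 9]

(a) *The domain of a definable real function splits into finitely many definable cells, on each of which the function is continuous and of constant sign. For nonempty definable $U$, one has $\dim\operatorname{cl}(\operatorname{cl}U\setminus U)<\dim U$.*

(b) (Hardt triviality) *For definable families $U'(s)\subset U(s)$, the parameter set splits into finitely many definable pieces, over each of which the family of pairs is topologically trivial.*

(c) (Consequences of triangulation) *A bounded definable set $U$ has the homotopy type of a finite simplicial complex. Every compact definable $L\subset U$ has a neighborhood $N$ in $U$ such that $L\subset N$ is an equivalence.*

By (c) and Whitehead's theorem, a weak homotopy equivalence between bounded definable sets is a homotopy equivalence.

Let $D$ be a nonempty compact subset of a Euclidean space. A point $x\notin D$ is *critical for $D$* if no vector $u$ satisfies $\langle u,z-x\rangle>0$ for all points $z\in D$ nearest to $x$.

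**Lemma 2.5.**

(a) *If two of the three inclusions in $U_1\subset U_2\subset U_3$ are equivalences, so is the third. If $U_1\subset U_2\subset U_3\subset U_4$, and $U_1\subset U_3$ and $U_2\subset U_4$ are equivalences, then all inclusions in this chain are equivalences.*

(b) [16, Section 10.7] *Let $U'\subset U$ and $U_1,U_2\subset U$ be bounded definable sets, and suppose that the relative interiors of $U_1,U_2$ cover $U$. If $U'\cap V\subset V$ is an equivalence for $V=U_1,\ U_2,\ U_1\cap U_2$, then so is $U'\subset U$.*

(c) (Isotopy lemma [8]; see also [3]) *If $0<a<b$ and no $x$ with $a\le d(x,D)\le b$ is critical for $D$, then $B(D,a)\subset B(D,b)$ is an equivalence.*

The second assertion of (a) holds because $U_2\subset U_3$ has both a right and a left homotopy inverse.

## 3. Stability of tolerance conditions

In this section $p$ is tame, and we usually omit it from the notation. Put

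$$M=M(h),\qquad M_\tau=\{x\in A\mid v(x)\le\tau\},$$

$$G(x)=\sup\{\gamma(x,y)\mid y\in A,\ \ell(y,x)=0\},\qquad S=\{x\in A\mid G(x)=0\},$$

with $\sup\emptyset=0$. All these objects, and the family $E(\eta,\varepsilon)$, are definable. The function $G$ is in general discontinuous.

**Lemma 3.1.**

(a) *$\operatorname{Eff}(p)=M\cap S\ne\emptyset$. The sets $M_\tau$ are compact and decrease to $M$ as $\tau\downarrow0$.*

(b) *$E(\eta,\varepsilon)$ is compact, and it grows when $\eta$ increases or $\varepsilon$ decreases.*

(c) *$G\le\eta$ on $E(\eta,\varepsilon)$.*

(d) *For every $\eta$ and every compact $L\subset S$, the set $E(\eta,\varepsilon)$ is a neighborhood of $L$ in $A$ for all small $\varepsilon$.*

(e) *Let $d(p,p')\le\sigma$. Obtain $s^\pm$ from $s$ by replacing $\eta_i,\varepsilon_i,\tau$ with $\eta_i\pm2\sigma,\ \varepsilon_i\mp2\sigma,\ \tau\pm2\sigma$. If $s^\pm\in(0,1)^{2k+1}$, then*

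$$R_p(s^-)\subset R_{p'}(s)\subset R_p(s^+).$$

**Proof.** Adding $C$ or $-C$ to two sets does not increase their Hausdorff distance. Hence replacing $F(x)$ and $F(y)$ by other sets changes $\gamma(y,x)$ by at most the sum of the two Hausdorff distances. In particular, $\gamma$ is continuous. Since the sets $F(x)\pm C$ are closed, $\gamma(y,x)=0$ exactly when $F(y)\preceq^\alpha_C F(x)$.

We have $d(z+w,-K)\ge d(z,-K)$ for $w\in K$. So Definition 2.1(iii) makes each $d(h(\cdot,t),-K)$ lower semicontinuous, and therefore also $v$ and $\ell$. Moreover, $M=\{v=0\}$.

These observations give (a), except for nonemptiness. The sets $\{y\in M\mid\gamma(y,x)=0\}$, $x\in M$, are nonempty and compact. Thus every chain in $M$ has a lower bound, and Zorn's lemma gives an efficient point.

The set $E(\eta,\varepsilon)$ is the intersection over $y$ of the closed sets $\{\ell(y,\cdot)\ge\varepsilon\}\cup\{\gamma(\cdot,y)\le\eta\}$. Its monotonicity and (c) follow from the definition.

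If (d) failed, there would be $x_j,y_j\in A$ with $d(x_j,L)\to0$, $\ell(y_j,x_j)\to0$ and $\gamma(x_j,y_j)>\eta$. A cluster point $(x,y)\in L\times A$ would satisfy $\ell(y,x)=0$ and $\gamma(x,y)\ge\eta$. This contradicts $G(x)=0$.

Finally, each of $v,\gamma,\ell$ changes by at most $2\sigma$ when $p$ is replaced by $p'$. This gives (e). □

The rest of this section uses only the definability of $G$ and $E$ and properties (b)–(d).

Say that a condition holds *for successively small $s_1,\dots,s_m$* if it holds under the quantifiers

$$\exists a_1>0\ \forall s_1\in(0,a_1)\ \cdots\ \exists a_m>0\ \forall s_m\in(0,a_m).$$

**Lemma 3.2.** *A definable condition holds for separated $s$ if and only if it holds for successively small $s_1,\dots,s_m$.*

**Proof.** Only the "if" part needs proof. First, if a finite disjunction of definable conditions holds for successively small $s$, then so does one of them. For one variable this is o-minimality. In general, apply that case to one variable at a time, starting with the last.

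We use induction on $m$. A linear gauge works for $m=1$. Let $m>1$, and let $\Sigma\subset(0,1)^m$ be the set where the condition holds. For $s'\in(0,1)^{m-1}$, let $a(s')$ be the largest $a\in[0,1]$ with $\{s'\}\times(0,a)\subset\Sigma$. This function is definable, and it is positive for successively small $s'$. By Lemma 2.4(a), the first paragraph and the induction hypothesis, there is a gauge $\psi$ such that $a$ is positive and continuous on the set of $\psi$-separated $s'$.

Let $u_0$ be the largest value of $s_{m-1}$ on that set. For $0<u\le u_0$, the $\psi$-separated $s'$ with $s_{m-1}\ge u$ form a nonempty compact set. The minimum $b(u)$ of $a$ on it is positive, nondecreasing and definable in $u$. Hence $b$ is continuous on some $(0,u_1]$, and

$$\varphi(0)=0,\qquad\varphi(u)=\min\{\psi(u),\ \tfrac12u\,b(\min\{u,u_1\})\}$$

defines a gauge. If $s=(s',s_m)$ is $\varphi$-separated, then $s_m<b(s_{m-1})\le a(s')$, so $s\in\Sigma$. □

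In particular, parameters that do not occur in a definable condition may be inserted or deleted. The next lemma collects standard consequences of Hardt triviality.

**Lemma 3.3.** *Let $U(s)$, $s\in(0,1)^m$, be a definable family of bounded sets.*

(a) *For a definable family $U'(s)\subset U(s)$, the set of $s$ for which this inclusion is an equivalence is definable.*

(b) *Suppose that $U$ is monotone in $s_i$. There is a gauge $\varphi$ such that the inclusion between $U(s)$ and $U(s')$ is an equivalence whenever $s,s'$ are $\varphi$-separated and differ only in the $i$-th coordinate.*

(c) *If all $U(s)$ are compact, then $U$ is Hausdorff continuous at $s$ for separated $s$.*

(d) *Let $m=1$ and let $U(s)$ increase with $s$. Suppose that all $U(s)$ contain a compact definable set $L$, and that every neighborhood of $L$ contains some $U(s)$. Then $L\subset U(s)$ is an equivalence for all small $s$.*

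**Proof.** The set in (a) is a union of pieces from Lemma 2.4(b). By Lemma 3.2 and the first paragraph of its proof, one of the pieces for $U$ contains all $\varphi$-separated tuples, for some gauge $\varphi$.

For (b), suppose that $U$ increases along the segment from $s$ to $s'$. Triviality gives homeomorphisms $\theta_w:U(s)\to U(w)$ for $w$ in this segment, jointly continuous in the point and in $w$, with $\theta_s=\mathrm{id}$. Since $U(w)\subset U(s')$, they form a homotopy from the inclusion to the homeomorphism $\theta_{s'}$.

For (c), a $(\varphi/2)$-separated tuple is an interior point of the piece, and a trivial family with compact fiber is Hausdorff continuous.

For (d), let $s\le\varphi(1)$, and choose a neighborhood $N$ of $L$ in $U(s)$ by Lemma 2.4(c). For some $s'\le s$ we have $L\subset U(s')\subset N\subset U(s)$. Now apply (b) and Lemma 2.5(a). □

We next show that the tests create no spurious topology near a compact subset of $S$, however many of them are imposed.

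**Lemma 3.4.** *Let $L\subset S$ be nonempty, compact and definable, and let $U$ be definable with $L\subset U\subset A$. Put $U_\rho=\{x\in U\mid d(x,L)\le\rho\}$. For every $k\ge0$ and for separated $(\rho,\lambda)$, one has $L\subset U_\rho\cap E^k(\lambda)$, and this inclusion is an equivalence.*

**Proof.** The inclusion holds by Lemmas 3.1(d) and 3.2. For $k=0$ it is an equivalence by Lemma 3.3(d).

Assume the assertion for $k$. Suppressing $\lambda$, write

$$J(\rho)=U_\rho\cap E^k(\lambda),\qquad Q(\rho,\eta,\varepsilon)=J(\rho)\cap E(\eta,\varepsilon).$$

Consider separated tuples $(\rho,\eta,\varepsilon,\rho',\eta',\varepsilon',\lambda)$. Lemmas 3.1(d) and 3.2 give $U_{\rho'}\subset E(\eta,\varepsilon)$. Therefore

$$Q(\rho',\eta',\varepsilon')\subset J(\rho')\subset Q(\rho,\eta,\varepsilon)\subset J(\rho). \tag{2}$$

By Lemma 3.3(b), the inclusion $J(\rho')\subset J(\rho)$ is an equivalence. So is each inclusion in

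$$Q(\rho',\eta',\varepsilon')\subset Q(\rho,\eta',\varepsilon')\subset Q(\rho,\eta,\varepsilon')\supset Q(\rho,\eta,\varepsilon).$$

Indeed, each step changes one coordinate, and each triple followed by $\lambda$ is a subsequence of the separated tuple. Hence $Q(\rho',\eta',\varepsilon')\subset Q(\rho,\eta,\varepsilon)$ is an equivalence.

Lemma 2.5(a), applied to (2), now shows that $Q(\rho,\eta,\varepsilon)\subset J(\rho)$ is an equivalence. This statement does not involve $\rho',\eta',\varepsilon'$, so it holds for separated $(\rho,\eta,\varepsilon,\lambda)$. Since $L\subset J(\rho)$ is an equivalence by induction, so is $L\subset Q(\rho,\eta,\varepsilon)$. □

We can now prove the main result of this section.

**Theorem 3.5.** *Let $P\subset A$ be compact and definable, and let $k>\dim P$. For separated $\lambda$, both inclusions*

$$P\cap S\ \supset\ P\cap S\cap E^k(\lambda)\ \subset\ P\cap E^k(\lambda)$$

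*are equivalences.*

**Proof.** By Lemma 3.3(a), Lemma 3.2 applies to all the assertions about equivalences below.

*The left inclusion.* Let $U\subset S$ be definable, and fix $\eta$. By Lemma 3.3(b), the inclusions between the sets $U\cap E(\eta,\varepsilon)$ with small $\varepsilon$ are equivalences. By Lemma 3.1(d), every compact subset of $U$ lies in one of these sets. Spheres and homotopies have compact images, so $U\cap E(\eta,\varepsilon)\subset U$ is a weak homotopy equivalence for small $\varepsilon$. It is therefore an equivalence. Apply this $k$ times, starting from $U=P\cap S$, and use Lemma 3.2.

*The right inclusion.* We construct compact definable sets $P=P_0\supset P_1\supset\cdots$. Given $P_j$, split it into finitely many cells $\Gamma$, on each of which $G$ is continuous and either zero or positive. Put

$$P_{j+1}=\bigcup_\Gamma\operatorname{cl}(\operatorname{cl}\Gamma\setminus\Gamma).$$

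The dimension drops at each step until the set is empty, so $P_k=\emptyset$.

Call a compact definable set $D\subset P$ *$j$-good* if $D\cap S\cap E^j(\lambda)\subset D\cap E^j(\lambda)$ is an equivalence for separated $\lambda\in(0,1)^{2j}$. We claim that

$$D\cap P_j\subset S\quad\Longrightarrow\quad D\text{ is }j\text{-good}. \tag{3}$$

The theorem follows on taking $j=k$ and $D=P$.

For $j=0$ the hypothesis says that $D\subset S$, and there is nothing to prove. Assume (3) for $j$, and let $L:=D\cap P_{j+1}\subset S$.

*Case 1: $L=\emptyset$.* For each cell $\Gamma$ of $P_j$, the set $D\cap\Gamma=D\cap\operatorname{cl}\Gamma$ is compact. Hence there is $c>0$ with $G\ge c$ on $(D\cap P_j)\setminus S$. For $\eta<c$ and any $\varepsilon$, Lemma 3.1(c) shows that the compact definable set $D\cap E(\eta,\varepsilon)$ meets $P_j$ only inside $S$. By induction it is $j$-good. Lemma 3.2, applied to $(\eta,\varepsilon,\lambda)$, shows that $D$ is $(j+1)$-good.

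*Case 2: $L\ne\emptyset$.* Put

$$D_1=\{x\in D\mid d(x,L)\le\rho\},\qquad D_2=\{x\in D\mid d(x,L)\ge\rho/2\}.$$

Apply Lemma 3.4 with $U=D$ and with $U=D\cap S$, and fix a sufficiently small $\rho$. For separated $\lambda$, the inclusions of $L$ into $D_1\cap E^{j+1}(\lambda)$ and into $D_1\cap S\cap E^{j+1}(\lambda)$ are both equivalences. So $D_1$ is $(j+1)$-good.

The sets $D_2$ and $D_1\cap D_2$ miss $P_{j+1}$, so they are $(j+1)$-good by Case 1. The relative interiors of $D_1$ and $D_2$ cover $D$, and this remains true after intersecting with $E^{j+1}(\lambda)$. Lemma 2.5(b) shows that $D$ is $(j+1)$-good. □

## 4. Recovery of the efficient set of the problem (SIP)

We begin with exact data.

**Theorem 4.1.** *Let $p=(h,F)$ be tame and let $k>\dim M(h)$, for instance $k=n+1$. For separated $(\rho,s)$, the set $R_p(s)$ is nonempty and compact, both inclusions*

$$\operatorname{Eff}(p)\ \supset\ \operatorname{Eff}(p)\cap R_p(s)\ \subset\ R_p(s)$$

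*are equivalences, and $H(R_p(s),\operatorname{Eff}(p))\le\rho$.*

**Proof.** The assertions are definable, so we may choose $\rho,\lambda,\tau$ successively. We have

$$R_p(s)=M_\tau\cap E^k(\lambda),\qquad \operatorname{Eff}(p)\cap R_p(s)=M\cap S\cap E^k(\lambda).$$

By Theorem 3.5 with $P=M$, the inclusions of the latter set into $\operatorname{Eff}(p)$ and into $M\cap E^k(\lambda)$ are equivalences. The compact sets $M_\tau\cap E^k(\lambda)$ decrease to $M\cap E^k(\lambda)$. By Lemma 3.3(d), the inclusion $M\cap E^k(\lambda)\subset R_p(s)$ is an equivalence for small $\tau$.

For the distance estimate, let $W=\{x\in A\mid d(x,\operatorname{Eff}(p))\ge\rho\}$. The set $W\cap M$ misses $S$, so Theorem 3.5 gives $W\cap M\cap E^k(\lambda)=\emptyset$. By compactness, $W\cap R_p(s)=\emptyset$ for small $\tau$. Conversely, a fixed finite $\rho$-net of $\operatorname{Eff}(p)$ lies in $R_p(s)$ by Lemma 3.1(d). □

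The number of tests cannot be reduced.

**Example 4.2.** For $j=0,\dots,n$, let $Q_j=\{z\in[0,1]^n\mid z_i=0\text{ for }i>j\}$, and let $Q_*=[0,1]^n$. Let $A\subset\mathbb R^n$ be a union of pairwise disjoint translates of these $n+2$ sets, each retaining its coordinate $z$. Take $h\equiv-1$, $K=\mathbb R_+$ and $C=\mathbb R^{2n+1}_+$. With the convention $z_0=1$, define

$$F=\{(z,-z,-z_j)\}\ \text{ on }Q_j,\qquad F=\{(z,-z,0)\}\ \text{ on }Q_*.$$

Only points with the same $z$ are comparable. The best of them lies in $Q_j$, where $j$ is the last index with $z_j>0$. Thus $\operatorname{Eff}(p)$ has $n+1$ components, namely the sets $\{z\in Q_j\mid z_j>0\}$.

Now use $k\le n$ tests with separated tolerances. Let $x\in Q_*$ have coordinate $z=(\varepsilon_1,\dots,\varepsilon_k,0,\dots,0)$. If $\ell(y,x)<\varepsilon_i$, the coordinate $z'$ of $y$ satisfies $\|z'-z\|_\infty<\varepsilon_i$, so $z_i'>0$. Then $y\in Q_*$, or $y\in Q_j$ with $j\ge i$. In either case $\gamma(x,y)\le2\varepsilon_i\le\eta_i$. Hence $x\in R_p(s)$.

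By Lemma 3.1(d), the set $R_p(s)$ also meets every $Q_j$. It has at least $n+2$ components and is not homotopy equivalent to $\operatorname{Eff}(p)$.

For inexact data the set $R_{p'}(s)$ can have spurious small holes and components, which we remove by thickening it. Call a pair $(r,\beta)$ with $0<3\beta<r$ *regular* for a nonempty compact set $D$ if

(R1) $D\subset B(D,r-\beta)$ is an equivalence;

(R2) for every $x$ with $|d(x,D)-r|\le3\beta$ there is a unit vector $u$ such that $\langle u,z-x\rangle>\beta$ for all $z\in D$ with $|z-x|\le r+3\beta$.

The next proposition combines the finiteness of the critical values of distance functions (compare [6]) with the reconstruction argument of [3]. We give the proof because we need a hypothesis that is definable in families.

**Proposition 4.3.** *Let $D$ be nonempty, compact and definable.*

(a) *The pair $(r,\beta)$ is regular for $D$ for successively small $r,\beta$.*

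(b) *If $(r,\beta)$ is regular for $D$ and $\Phi$ is any set with $H(\Phi,D)\le\beta$, then $D\subset B(\Phi,r)$ is an equivalence.*

**Proof.** (a) Condition (R1) follows from Lemma 3.3(d).

We claim that $d(\cdot,D)$ takes only finitely many values at critical points. Otherwise, definable choice gives a curve $x(r)$ of critical points with $d(x(r),D)=r$, defined on an open interval and differentiable at some $r_0$. Let $z\in D$ be any point nearest to $x(r_0)$. The function $|x(r)-z|^2-r^2$ is nonnegative and vanishes at $r_0$. Differentiating gives

$$\langle-x'(r_0),z-x(r_0)\rangle=r_0>0 .$$

So $x(r_0)$ is not critical, a contradiction.

Fix $r>0$ outside this finite set. Suppose that (R2) fails at points $x_j$ for numbers $\beta_j\to0$. We may assume that $x_j\to x$, where $d(x,D)=r$. Choose a unit vector $u$ showing that $x$ is not critical. There are $z_j\in D$ with $|z_j-x_j|\le r+3\beta_j$ and $\langle u,z_j-x_j\rangle\le\beta_j$. A cluster point $z$ is nearest to $x$ and satisfies $\langle u,z-x\rangle\le0$. This contradicts the choice of $u$.

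(b) We may replace $\Phi$ by its closure. Let $|d(x,\Phi)-r|\le2\beta$. Then $|d(x,D)-r|\le3\beta$, so (R2) provides a vector $u$. Each point $z'\in\Phi$ nearest to $x$ is within $\beta$ of some $z\in D$, and $|z-x|\le r+3\beta$. Hence $\langle u,z'-x\rangle>0$, so $x$ is not critical for $\Phi$. The same argument applies with $\Phi=D$.

By Lemma 2.5(c) and (a), all inclusions in

$$B(D,r-\beta)\subset B(\Phi,r)\subset B(D,r+\beta)\subset B(\Phi,r+2\beta)$$

are equivalences. Together with (R1), this proves (b). □

**Theorem 4.4.** *Let $p=(h,F)$ be tame and let $k>\dim M(h)$. There is a gauge $\psi$ with the following property. Let $(\rho,s,r,\sigma)$ be $\psi$-separated, and let $p'\in\mathbb P$ be any problem with $d(p,p')\le\sigma$. Then $R_{p'}(s)\neq\emptyset$. For every set $\Phi$ with $H(\Phi,R_{p'}(s))\le\sigma$, both inclusions*

$$\operatorname{Eff}(p)\ \supset\ \operatorname{Eff}(p)\cap R_p(s)\ \subset\ B(\Phi,r)$$

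*are equivalences, and $H(B(\Phi,r),\operatorname{Eff}(p))\le2\rho$. In particular, $B(R_{p'}(s),r)$ is homotopy equivalent to $\operatorname{Eff}(p)$.*

**Proof.** Consider the following conditions on $(\rho,s,r,\beta,\sigma)$:

(i) the conclusions of Theorem 4.1 hold;

(ii) $(r,\beta)$ is regular for $R_p(s)$;

(iii) $s^\pm\in(0,1)^{2k+1}$ and $H(R_p(s^-),R_p(s^+))+\sigma\le\beta$.

They involve only $p$, and they are definable by Lemma 3.3(a). They hold for successively small parameters by Theorem 4.1, Proposition 4.3(a) and Lemma 3.3(c), respectively. By Lemma 3.2, they hold for all $\varphi$-separated tuples, for some gauge $\varphi$.

Put $\psi=\varphi\circ\varphi$. If $(\rho,s,r,\sigma)$ is $\psi$-separated, then inserting $\beta=\varphi(r)$ gives a $\varphi$-separated tuple. By Lemma 3.1(e), both $R_p(s)$ and $R_{p'}(s)$ lie between $R_p(s^-)$ and $R_p(s^+)$. Thus (iii) yields $R_{p'}(s)\ne\emptyset$ and $H(\Phi,R_p(s))\le\beta$.

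By (ii) and Proposition 4.3(b), the inclusion $R_p(s)\subset B(\Phi,r)$ is an equivalence. Combining this with (i) gives both asserted equivalences. Finally,

$$H(B(\Phi,r),\operatorname{Eff}(p))\le r+\beta+\rho\le2\rho .\qquad\square$$

In a polynomially bounded structure the gauge need not be known. With $\kappa_j$ as in (1), put $s_\delta=(\kappa_1,\dots,\kappa_{2n+3})$ and $r_\delta=\kappa_{2n+4}$.

**Corollary 4.5.** *Let $p=(h,F)$ be tame in a polynomially bounded structure.*

(a) *There is $\delta_0>0$ such that $B(R_{p'}(s_\delta),r_\delta)$ is homotopy equivalent to $\operatorname{Eff}(p)$ whenever $0<\delta<\delta_0$ and $d(p,p')\le\delta$. Its Hausdorff distance from $\operatorname{Eff}(p)$ tends to zero with $\delta$, uniformly in $p'$.*

(b) *Suppose also that $h$ is continuous on $A\times T$. Let $A_\delta\subset A$ and $T_\delta\subset T$ be finite $\delta$-nets. Let $\tilde p=(\tilde h,\tilde F)$ be data on these nets with $\|\tilde h-h\|\le\delta$ and $H(\tilde F(x),F(x))\le\delta$. Compute $\Phi=R_{\tilde p}(s_\delta)$ with $A_\delta,T_\delta$ in place of $A,T$. For all $\delta$ below a threshold depending only on $p$, the nerve of the balls $B(x,r_\delta)$, $x\in\Phi$, is homotopy equivalent to $\operatorname{Eff}(p)$.*

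**Proof.** Take $\psi$ from Theorem 4.4 with $k=n+1$. Then $\psi(u)\ge u^q$ for some $q$ and all small $u$. Extend (1) by $\kappa_{2n+5}=\delta$. As $\delta\to0$, we have $\kappa_1\to0$ and

$$\frac{\log\kappa_{j+1}}{\log\kappa_j}=|\log\delta|^{1/(2n+5)}\to\infty .$$

Hence, for fixed $\rho\in(0,\psi(1)]$, $c\ge1$ and $a\in(0,1]$, the tuple $(\rho,s_\delta,r_\delta,c\delta^a)$ is $\psi$-separated for all small $\delta$. Taking $c=a=1$ proves (a).

For (b), the Łojasiewicz inequality [5, 4.14] shows that $h$ is Hölder continuous. Applied to $H(F(x),F(y))$ and $|x-y|$, it shows that $F$ is Hölder continuous as well. Choose nearest-point maps $\nu:A\to A_\delta$ and $\mu:T\to T_\delta$, and define

$$h'(x,t)=\tilde h(\nu(x),\mu(t)),\qquad F'(x)=\tilde F(\nu(x)).$$

Then $d(p,p')\le c\delta^a$, with $c\ge1$ and $a\in(0,1]$ depending only on $p$. Also $R_{p'}(s_\delta)=\nu^{-1}(\Phi)$, so $H(\Phi,R_{p'}(s_\delta))\le\delta$. By Theorem 4.4, the set $B(\Phi,r_\delta)$ is homotopy equivalent to $\operatorname{Eff}(p)$. A finite union of open balls is homotopy equivalent to its nerve [12, Corollary 4G.3]. □

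The sets $\tilde F(x)$ may be taken finite. For small $\delta$, the number of components and all homology groups of the efficient set can therefore be read from finitely many inexact evaluations.

The results also hold in the image space.

**Corollary 4.6.** *Let $p$ be tame, and let $\pi:A\to\mathbb R^m$ be continuous and definable, with $\pi(x)=\pi(y)\Rightarrow x\sim_F y$. Then Theorems 4.1 and 4.4 remain valid when $\operatorname{Eff}(p)$, $R_p(s)$ and $R_{p'}(s)$ are replaced by their images under $\pi$.*

**Proof.** The number $\gamma(y,x)$ depends only on $F(x)+C$ and $F(y)+C$ when $\alpha=l$, and only on $F(x)-C$ and $F(y)-C$ when $\alpha=u$. Hence $G$ factors through $\pi$, and $S$ and $E(\eta,\varepsilon)$ are unions of fibers of $\pi$. It follows that

$$\pi(\operatorname{Eff}(p))=\pi(M)\cap\pi(S),\qquad \pi(R_p(s))=\pi(M_\tau)\cap\bigcap_i\pi(E(\eta_i,\varepsilon_i)).$$

Parts (a), (b), (c) and (e) of Lemma 3.1 pass to the images, using compactness for (a).

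For (d), let $L\subset\pi(S)$ be compact. For small $\varepsilon$, the set $E(\eta,\varepsilon)$ contains an open neighborhood $O$ of $\pi^{-1}(L)$ in $A$. Its image then contains $\pi(A)\setminus\pi(A\setminus O)$, an open neighborhood of $L$ in $\pi(A)$.

Finally, $\dim\pi(M)\le\dim M$. The proofs of the two theorems used no other properties of the problem. □

If $F=\{f\}$ is single-valued in $\mathbb R^m$, one may take $\pi=f$ and $\Phi=F'(R_{p'}(s))$, provided that $\sqrt m\,d(p,p')\le\sigma$. This recovers the homotopy type of the Pareto front. For general $F$ one may take the definable quotient map by $\sim_F$, which exists by [4, Chapter 10].

The next example shows that Hausdorff convergence alone carries none of this information.

**Example 4.7.** Let $A=[0,1]^n$, $h\equiv-1$ and $K=\mathbb R_+$. Let $W\subset A\setminus\{0\}$ be nonempty, compact, semialgebraic and nowhere dense. Put $g(x)=d(x,W\cup\{0\})\,(1,x)$. Let $C$ be the nonnegative orthant, and define $p_\theta=(h,F_\theta)$ by

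$$F_\theta(x)=\{(g(x),-g(x),|x|,\theta x,-\theta x)\}.$$

For $\theta>0$ distinct points are incomparable, so $\operatorname{Eff}(p_\theta)=A$. The map $g$ vanishes exactly on $W\cup\{0\}$ and is injective elsewhere. Hence $\operatorname{Eff}(p_0)=A\setminus W$, while every point of $A$ is weakly efficient for $p_0$.

Thus $H(\operatorname{Eff}(p_\theta),\operatorname{Eff}(p_0))=0$ for all $\theta>0$, whatever the topology of $A\setminus W$. Corollary 4.5 nevertheless recovers the homotopy type of $A\setminus W$ from $p_\theta$ when $\theta\le\delta<\delta_0$. The example also shows that $\delta_0$ cannot be independent of the problem.

**Remark 4.8.** In Example 4.7, a point of $W$ is efficient for every $p_\theta$ with $\theta>0$, but not for $p_0$. So the conclusion of [1, Theorem 4.2] fails there, and some hypothesis such as the converse property is unavoidable if one works with $\operatorname{Eff}(p')$ itself. Replacing that set by $R_{p'}(s)$ removes the need for it. The cones need not be solid, so equality constraints are also covered. In another respect our setting is narrower than that of [1], since the true problem must be finite-dimensional and definable.

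Definability cannot be replaced by smoothness, whatever method is used.

**Example 4.9.** Let $A=[0,1]$, $h\equiv-1$ and $C=K=\mathbb R_+$. Choose a smooth $\omega\ge0$ with zero set $\{0\}\cup\{2^{-j}\mid j\ge1\}$. Choose smooth functions $b_j\ge0$ that are positive at $2^{-j}$, vanish at the other zeros of $\omega$, and satisfy $\|b_j\|_{C^j}\le2^{-j}$. For $c\in[0,1]^{\mathbb N}$, let $p_c$ have the smooth objective $\omega+\sum_jc_jb_j$. The map $c\mapsto p_c$ is continuous, and

$$\operatorname{Eff}(p_c)=\{0\}\cup\{2^{-j}\mid c_j=0\}.$$

Suppose that a rule, given $\delta$ and any data within $\delta$ of $p_c$, correctly decides whether this set is connected for all $\delta$ below a threshold depending on $c$. By Baire's theorem, the parameters sharing one answer and one threshold $1/i$ are dense in some nonempty open set $O$.

For $c\in O$ and $\delta<1/i$, the data $p_c$ are within $\delta$ of one of those problems. The rule therefore gives that same answer on $p_c$, and the answer must be correct throughout $O$. This is impossible, because $O$ contains both a sequence with no zero term and a sequence with a zero term.

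## 5. Conclusions

For a tame semi-infinite set optimization problem in $n$ variables, under the lower or the upper set relation, $n+1$ approximate efficiency tests with separated tolerances capture the homotopy type of the efficient set. This number is optimal. After thickening, the construction withstands all sufficiently small uniform perturbations of the objective and the constraints. In polynomially bounded structures one explicit choice of tolerances serves every tame problem. The results are asymptotic, and we give no estimate of the error level below which they apply.
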